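# Self-Scaling Variable Metric Algorithms with Line-Search Error: The Limiting Inverse Hessian Approximation for Quadratic Functions

Claude

*Autonomous unpublished manuscript*

Oren and Luenberger introduced self-scaling to make the single-step convergence rate of a variable metric algorithm improve monotonically. We ask how far it improves. The objective is a positive definite quadratic in $n\ge2$ variables with Hessian $H$, and every step misses the minimum along its line by a fixed fraction $\varepsilon\in(0,1)$. The update belongs to the convex class and is scaled, within Oren's range, at every step, at the first step only, or not at all. If the parameters are given by analytic formulae and $D_0H$ has distinct eigenvalues, then from almost every starting point the approximations $D_i$ converge to a matrix $D_\infty\ne H^{-1}$ with $(1-\varepsilon)H^{-1}<D_\infty<(1+\varepsilon)H^{-1}$. The limiting single-step rate is thus positive and less than $\varepsilon^2$, whatever the initial condition number. The upper bound is best possible for $n\ge3$.

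For the BFGS formula with at most initial scaling, a constant signed error and nondegenerate initial data, $D_\infty$ is obtained in closed form. After a rational change of variable, the whole infinite run acts as a single update.

## 1. Introduction

Variable metric algorithms minimize a function by steps

$$x_{i+1}=x_i-\alpha_iD_ig_i ,$$

in which $g_i$ is the gradient and $D_i$ is an estimate of the inverse Hessian. For a quadratic with Hessian $H$, Oren and Luenberger [11] judged this estimate by the condition number $\kappa(R_i)$ of $R_i=H^{1/2}D_iH^{1/2}$, or equivalently by the *single-step convergence rate*

$$\left[\frac{\kappa(R_i)-1}{\kappa(R_i)+1}\right]^2. \tag{1}$$

Building on Fletcher's eigenvalue analysis [5], they constructed self-scaling variable metric (SSVM) algorithms for which (1) never increases. Oren [10] and Oren and Spedicato [12] supplied practical scale factors, and Shanno and Phua [14] proposed scaling at the first step only.

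The motivating experiment ([8] and Example 2 of [11]) was the minimization of a quadratic with a fixed percentage error in every step size. With such an error an algorithm never terminates, so for an SSVM algorithm (1) is an infinite monotone sequence. What is its limit?

Earlier work on the limit of $D_i$ is of three kinds.

(i) With exact line searches on a quadratic, the DFP algorithm gives $D_n=H^{-1}$ after $n$ full steps [6]. Self-scaling gives up this property [11, Corollary 3]. Nocedal and Yuan [9] showed that the directions of a self-scaling BFGS method approach Newton's direction, but that the step sizes needed for superlinear convergence may tend alternately to $2$ and $1/2$.

(ii) Ge and Powell [7] proved that the DFP and BFGS matrices converge when unit steps are used, the Hessian is Lipschitz and the iterates tend to a nondegenerate minimum. They also identified the limit for quadratics. Stoer [15] extended the convergence theorem to the convex class and to asymptotically exact line searches. These are the results closest to ours. They involve no scaling, and the relative step error tends to zero.

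(iii) Convergence of the matrices can be deduced from hypotheses on the steps, such as uniform linear independence (Conn, Gould and Toint [4], Boggs and Tolle [1]). With a fixed error that hypothesis fails, since we shall see that the steps typically settle on one line. Analyses of superlinear convergence such as [3] and [13] show that $D_i$ becomes accurate along the search direction, which does not determine (1).

In this paper we show that, on a quadratic, these algorithms typically learn the inverse Hessian in *every* direction to the accuracy of their line search. Under the hypotheses of Corollary 1 (analytic parameter formulae, distinct eigenvalues of $R_0$, almost every $x_0$), a relative error of magnitude $\varepsilon$ gives

$$(1-\varepsilon)H^{-1}<D_\infty<(1+\varepsilon)H^{-1},\qquad D_\infty\neq H^{-1}. \tag{2}$$

The mechanism is an instability. If an eigenvalue of $R_i$ is farther than $\varepsilon$ from unity, the component of the search direction along its eigenvector is amplified until the update moves that eigenvalue. We prove (2) in §4 and compute the limit for the BFGS formula in §5.

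## 2. A Class of Algorithms with Line-Search Error

Throughout, $n\ge2$ and

$$F(x)=\tfrac12(x-x^*)'H(x-x^*)+F(x^*)$$

with $H$ positive definite. Norms are Euclidean or spectral, and matrix inequalities are in the sense of definiteness.

**Algorithm 1.** Take a symmetric positive definite $D_0$, a point $x_0\ne x^*$, and $i=0$.

*Step 1.* Let $\alpha_i^*$ minimize $F(x_i-\alpha D_ig_i)$.

*Step 2.* Put $p_i=-(1-\varepsilon_i)\alpha_i^*D_ig_i$, $\;x_{i+1}=x_i+p_i$ and $q_i=g_{i+1}-g_i$.

*Step 3.* Select $\theta_i\in[0,1]$ and $\gamma_i>0$, and put

$$D_{i+1}=\gamma_i\Big(D_i-\frac{D_iq_iq_i'D_i}{q_i'D_iq_i}+\theta_iv_iv_i'\Big)+\frac{p_ip_i'}{p_i'q_i},\qquad 
v_i=(q_i'D_iq_i)^{1/2}\Big(\frac{p_i}{p_i'q_i}-\frac{D_iq_i}{q_i'D_iq_i}\Big). \tag{3}$$

*Step 4.* Replace $i$ by $i+1$ and repeat.

Formula (3) is that of [11]. The value $\theta_i=0$ corresponds to DFP and $\theta_i=1$ to BFGS. Except where stated otherwise, the relative errors satisfy

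$$\delta\le|\varepsilon_i|<1\quad\text{for some }\delta>0. \tag{4}$$

The scale factors proposed in [10] fill the range

$$\frac{p_i'q_i}{q_i'D_iq_i}\le\gamma_i\le\frac{p_i'D_i^{-1}p_i}{p_i'q_i}. \tag{5}$$

We always assume that one of three policies is followed:

- *full scaling*: (5) holds for every $i$;
- *initial scaling*: (5) holds for $i=0$, and $\gamma_i=1$ afterwards;
- *no scaling*: $\gamma_i=1$ for every $i$.

Let $e_i=H^{1/2}(x_i-x^*)$ and $z_i=R_ie_i/\|R_ie_i\|$, so that $z_i$ is parallel to $H^{1/2}p_i$. We remove the accumulated scale factors by defining

$$\rho_0=1,\qquad \rho_{i+1}=\rho_i/\gamma_i,\qquad A_i=\rho_iR_i .$$

We also write

$$P_i=I-z_iz_i',\qquad a_i=z_i'A_iz_i,\qquad h_i=1/z_i'A_i^{-1}z_i,\qquad b_i=P_iA_iz_i .$$

Then $h_i\le a_i$ by the Schwarz inequality, and (5) becomes

$$h_i\le\rho_{i+1}\le a_i. \tag{6}$$

**LEMMA 1.** *Algorithm 1 never reaches $x^*$, and for every $i$*

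$$A_{i+1}=K_i+\rho_{i+1}z_iz_i',\qquad K_i=P_iA_iP_i-(1-\theta_i)b_ib_i'/a_i, \tag{7}$$

$$\nu_iz_{i+1}=\varepsilon_i\rho_{i+1}z_i-\tau_ib_i, \tag{8}$$

*where $\tau_i=\theta_i+(1-\theta_i)h_i/a_i\in(0,1]$ and $\nu_i=(\varepsilon_i^2\rho_{i+1}^2+\tau_i^2\|b_i\|^2)^{1/2}$.*

PROOF. We drop the subscript $i$. Multiply (3) on both sides by $H^{1/2}$, then by $\rho_{i+1}$, and use $q=Hp$. As in [11, Lemma 2], this gives

$$A_{i+1}=A-Azz'A/a+\theta bb'/a+\rho_{i+1}zz'.$$

Since $Az=az+b$ and $A=PAP+zb'+bz'+azz'$, we obtain (7).

Let $t=z'e>0$. Step 2 gives $e_{i+1}=Pe+\varepsilon_itz\ne0$. The vector $Ae$ is parallel to $z$, and hence $Ae=htz$. Therefore $PAPe=-tb$ and $b'e=(h-a)t$, so that $Ke=-\tau tb$. Thus $A_{i+1}e_{i+1}=t(\varepsilon_i\rho_{i+1}z-\tau b)$, which is (8). ∎

Two consequences of (7) will be used repeatedly. First, $R_{i+1}z_i=z_i$. Second,

$$A_i-A_{i+1}=z_ib_i'+b_iz_i'+(a_i-\rho_{i+1})z_iz_i'+(1-\theta_i)b_ib_i'/a_i. \tag{9}$$

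## 3. Properties of the Updating Formula

Eigenvalues are numbered in increasing order. Part (a) of the next lemma is the interlocking property of [5] and [11, Theorem 4].

**LEMMA 2.** (a) *The $j$th eigenvalue of $A_{i+1}$ lies between $\rho_{i+1}$ and the $j$th eigenvalue of $A_i$.*

(b) $\operatorname{tr}A_{i+1}\le\operatorname{tr}A_i-a_i+\rho_{i+1}$ *and* $\operatorname{tr}A_{i+1}^{-1}\le\operatorname{tr}A_i^{-1}-1/h_i+1/\rho_{i+1}$.

(c) $a_i-h_i\ge\|b_i\|^2/\|A_i\|$.

PROOF. Let $G$ be the compression of $A_i$ to $z_i^\perp$, and let $G_0=G-b_ib_i'/a_i$. By block inversion, $G_0^{-1}$ is the compression of $A_i^{-1}$ to $z_i^\perp$, and $h_i=a_i-b_i'G^{-1}b_i$. This gives (c). On $z_i^\perp$ we have $G_0\le K_i\le G$, which gives (b).

Let $\lambda_j$ be the eigenvalues of $A_i$, and $k_j$ those of $K_i$ on $z_i^\perp$. Cauchy's interlacing theorem, applied to $G$ and $G_0^{-1}$, yields $\lambda_j\le k_j\le\lambda_{j+1}$. If the $j$th eigenvalue of $A_{i+1}$ exceeds $\rho_{i+1}$, it equals $k_{j-1}\le\lambda_j$. If it is less than $\rho_{i+1}$, it equals $k_j\ge\lambda_j$. ∎

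By (a) and (6), the eigenvalues of all the $A_i$ lie in the smallest interval containing $\rho_1$ and the spectrum of $A_0$. Hence $A_i$, $R_i$, $\rho_i$ and their inverses are bounded along any run. For $i\ge1$ define

$$s_i=\|P_{i-1}z_i\|,\qquad \Delta_i=\|R_i-I\| .$$

Thus $s_i$ is the sine of the angle between successive directions.

**LEMMA 3.** *For $i\ge1$, with constants depending only on bounds for $\|R_i\|$ and $\|R_i^{-1}\|$:*

(a) $\|b_i\|\le\rho_i\Delta_is_i$;

(b) *each of $a_i/\rho_i$, $h_i/\rho_i$, $\gamma_i$ and $\tau_i$ equals $1+O(\Delta_is_i^2)$;*

(c) $\|A_{i+1}-A_i\|/\rho_i$ *and* $\|R_{i+1}-R_i\|$ *are* $O(\Delta_is_i)$;

(d) $s_{i+1}\le\|b_i\|/(|\varepsilon_i|\rho_{i+1})\le\gamma_i\Delta_is_i/|\varepsilon_i|$.

PROOF. The symmetric matrices $R_i-I$ and $R_i^{-1}-I$ annihilate $z_{i-1}$. Together with $b_i=\rho_iP_i(R_i-I)z_i$, this gives (a) and the estimates for $a_i$ and $h_i$. The rest of (b) follows because $\rho_{i+1}$ either equals $\rho_i$ or satisfies (6). Part (c) follows from (9), (a) and (b). Part (d) follows from (8) and (a). ∎

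The next proposition uses a trace argument of a standard kind (compare [3] and [9]).

**PROPOSITION 1.** *In every run, $\sum s_i^2<\infty$, $\;\sum|\rho_{i+1}-\rho_i|<\infty$, and $\rho_i$ tends to a limit $\rho>0$. Each eigenvalue of $A_i$ converges. It is eventually nonincreasing if its limit exceeds $\rho$, and eventually nondecreasing if its limit is less than $\rho$.*

PROOF. Under full scaling let $V_i=\operatorname{tr}A_i+\operatorname{tr}A_i^{-1}$. By Lemma 2(b) and (6),

$$V_i-V_{i+1}\ge(a_i-\rho_{i+1})+\frac{\rho_{i+1}-h_i}{h_i\rho_{i+1}}\ge c\,(a_i-h_i)$$

for some $c>0$. Under the other policies let $V_i=\rho_1^{-1}\operatorname{tr}A_i+\rho_1\operatorname{tr}A_i^{-1}$. Then

$$V_i-V_{i+1}\ge\frac{a_i-h_i}{\rho_1}+\Big(\frac{h_i}{\rho_1}+\frac{\rho_1}{h_i}-2\Big), \tag{10}$$

and both terms are nonnegative. In either case Lemma 2(c) gives $\sum\|b_i\|^2<\infty$. The first sentence of the proposition now follows from Lemma 3(d) and (b).

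Fix $j$ and let $\ell_i$ be the $j$th eigenvalue of $A_i$. By Lemma 2(a),

$$|\ell_{i+1}-\ell_i|=|\ell_i-\rho_{i+1}|-|\ell_{i+1}-\rho_{i+1}|\le|\ell_i-\rho_i|-|\ell_{i+1}-\rho_{i+1}|+|\rho_{i+1}-\rho_i| .$$

The right side has bounded partial sums, so $\ell_i$ converges. The monotonicity also follows from Lemma 2(a). ∎

If an eigenvector of $A_0$ is orthogonal to $z_0$, then by (8) and (9) the algorithm never moves along it and never changes its eigenvalue in $A_i$. Such an eigenvector always exists when $R_0$ has a multiple eigenvalue. A nondegeneracy condition is therefore needed.

We call a run *regular* if, for every $i\ge1$, no eigenvector of $R_i$ with eigenvalue different from $1$ is orthogonal to $z_i$. We say that the algorithm is *analytic* if the $\varepsilon_i$ are fixed in advance and each $\theta_i$ and $\gamma_i$ is a real-analytic function of $(D_i,p_i,q_i)$. This includes DFP, BFGS and the algorithms of [10], in which $\theta_i$ is constant and $\gamma_i$ is a fixed convex combination of the bounds in (5).

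**PROPOSITION 2.** (a) *Under initial scaling or no scaling, a run is regular if no eigenvector of $R_0$ is orthogonal to $e_0$.*

(b) *Under any of the three policies, suppose that the algorithm is analytic and $R_0$ has distinct eigenvalues. Then for almost every $x_0$ the run is regular and $1$ is a simple eigenvalue of every $R_i$, $i\ge1$.*

PROOF. Suppose that $A_{i+1}u=\lambda u$, $\;u'z_{i+1}=0$ and $\lambda\ne\rho_{i+1}$. Then $u'z_i=0$, because $z_i$ is an eigenvector for $\rho_{i+1}$. By (8), $u'b_i=0$. So by (9),

$$A_iu=\lambda u,\qquad u'z_i=0. \tag{11}$$

(a) Here $\rho_i=\rho_1$ for $i\ge1$. By repeated use of (11), a vector violating regularity is an eigenvector of $R_0$ orthogonal to $z_0$, and hence to $e_0$.

(b) For $i\ge1$ the function

$$\phi_i(x_0)=\det(A_i-\rho_iI+z_{i-1}z_{i-1}')$$

is real-analytic on the connected set $x_0\ne x^*$. It vanishes exactly when $\rho_i$ is a multiple eigenvalue of $A_i$.

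To see that $\phi_i$ is not identically zero, let $e_0$ be an eigenvector of $R_0$ with eigenvalue $\lambda$, choosing $\lambda=1$ if possible. Then $b_i=0$ and $z_i=\pm z_0$ for all $i$, while $A_i=A_1$ and $\rho_i=\rho_1$ for $i\ge1$. The spectrum of $A_1$ is that of $R_0$ with $\lambda$ replaced by $\rho_1$, which is $\lambda$ or $1$. Thus $\rho_1$ is simple.

The zeros of a nonzero analytic function form a null set. So for almost every $x_0$, all $\phi_i$ are nonzero and no eigenvector of $A_0$ is orthogonal to $z_0$. By induction, no eigenvector of $A_{i+1}$ is orthogonal to $z_{i+1}$. Indeed, eigenvalues other than $\rho_{i+1}$ are covered by (11), and $z_i'z_{i+1}\neq0$ by (8). ∎

## 4. Eigenvalue Structure of the Limit

Let $\mu\ne\rho$ be the limit of one or more eigenvalues of $A_i$. For large $i$ these eigenvalues are separated by a fixed gap from all the others, including $\rho_i$. Let $\Pi_i$ be the orthogonal projector on the span of their eigenvectors, and put

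$$y_i=\|\Pi_iz_i\| .$$

Since $\Pi_iz_{i-1}=0$, we have $y_i\le s_i\to0$. In a regular run, $y_i>0$ for all large $i$.

**LEMMA 4 (AMPLIFICATION).** *For large $i$,*

$$y_{i+1}=\frac{|\mu_i-\rho_i|}{|\varepsilon_i|\rho_i}\,\big(1+O(s_i^2)\big)\,y_i, \tag{12}$$

*where $\mu_i$ lies between the smallest and the largest of the eigenvalues of $A_i$ that tend to $\mu$.*

PROOF. Write $b_i=b^{(1)}+b^{(2)}$ with $b^{(1)}=\Pi_{i+1}b_i$. By (8),

$$y_{i+1}=\tau_i\|b^{(1)}\|/\nu_i. \tag{13}$$

Let $u$ be a unit eigenvector of $A_i$ in the range of $\Pi_i$, with eigenvalue $\lambda$, and let $t=u'z_i$. Then $u'b_i=(\lambda-a_i)t$, and (9) gives

$$(\lambda I-A_{i+1})u=t\,\big[\chi\,b_i+(\lambda-\rho_{i+1})z_i\big],\qquad \chi=\theta_i+(1-\theta_i)\lambda/a_i. \tag{14}$$

On the null space of $\Pi_{i+1}$ the matrix $\lambda I-A_{i+1}$ has a uniformly bounded inverse. Let $\xi$ be the solution in that space of $(\lambda I-A_{i+1})\xi=b^{(2)}$. Then $\|\xi\|=O(\|b_i\|)$. Also $\xi'z_i=0$, because $z_i$ is an eigenvector of $A_{i+1}$ orthogonal to $b^{(2)}$.

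Multiplying (14) by $\xi'$ yields $u'b^{(2)}=O(\|b_i\|^2)\,t$. Therefore

$$u'b^{(1)}=\big(\lambda-a_i+O(\|b_i\|^2)\big)\,t. \tag{15}$$

By Lemma 3 the right side is $(\lambda-\rho_i)(1+O(s_i^2))t$. Summing squares over an orthonormal basis of such eigenvectors gives

$$\|\Pi_ib^{(1)}\|=|\mu_i-\rho_i|\,(1+O(s_i^2))\,y_i .$$

Next, express $\Pi_i$ and $\Pi_{i+1}$ as resolvent integrals over a fixed circle about $\mu$. Lemma 3(c) then shows that

$$\|\Pi_{i+1}-\Pi_i\|=O(s_i). \tag{16}$$

Hence $\|(I-\Pi_i)b^{(1)}\|=O(s_i)\|b^{(1)}\|$, and so $\|b^{(1)}\|=(1+O(s_i^2))\|\Pi_ib^{(1)}\|$. Finally, $\tau_i/\nu_i=(1+O(s_i^2))/(|\varepsilon_i|\rho_i)$ by Lemma 3 and (4). Substitution in (13) gives (12). ∎

**THEOREM 1.** *Let $\bar\varepsilon=\liminf_k|\varepsilon_0\varepsilon_1\cdots\varepsilon_{k-1}|^{1/k}$. In a regular run satisfying (4), the eigenvalues of $R_i$ converge to limits in $[1-\bar\varepsilon,\,1+\bar\varepsilon]$. The single-step convergence rate tends to a limit not exceeding $\bar\varepsilon^{\,2}$.*

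PROOF. The eigenvalues converge by Proposition 1. A limit other than $1$ has the form $\mu/\rho$ with $\mu$ as above. Taking logarithms in (12) and summing,

$$\frac{\log y_k}{k}=\log\Big|\frac\mu\rho-1\Big|-\frac1k\sum_{i<k}\log|\varepsilon_i|+o(1).$$

Since $y_k\le1$, it follows that $|\mu/\rho-1|\le\bar\varepsilon$. The bound on (1) is immediate. ∎

When scaling stops after the first step, the errors need not be bounded away from zero. The next result therefore applies to any strong Wolfe line search, whose curvature condition on a quadratic is an upper bound on $|\varepsilon_i|$.

**PROPOSITION 3.** *Under initial scaling or no scaling, replace (4) by $|\varepsilon_i|<1$. Suppose that the run does not terminate and that no eigenvector of $R_0$ is orthogonal to $e_0$. Then the eigenvalues of $R_i$ converge to limits within $\limsup|\varepsilon_i|$ of unity.*

PROOF. Lemmas 1 and 2 and Proposition 2(a) use (4) only to exclude termination. Here $\rho_i=\rho$ for $i\ge1$, so the eigenvalues converge by Lemma 2(a). By (10), $a_i$ and $h_i$ tend to $\rho$. Hence $b_i\to0$ and $\tau_i\to1$.

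The derivations of (13) and (15) are unchanged. By (15) and Bessel's inequality, $\|b^{(1)}\|\ge(|\mu-\rho|-o(1))y_i$, while $\nu_i\le|\varepsilon_i|\rho+o(1)$. If $|\mu/\rho-1|>\limsup|\varepsilon_i|$, then (13) makes the positive numbers $y_i\le1$ grow geometrically, which is impossible. ∎

We now take the errors to have a fixed magnitude $\varepsilon$. Convergence of the eigenvalues does not yet give convergence of the matrices, since the eigenvectors may turn through an angle of order $s_i$ at each step and we know only that $\sum s_i^2<\infty$. We must first exclude the endpoints of the interval in Theorem 1.

**LEMMA 5.** *In a regular run with $|\varepsilon_i|=\varepsilon$ for all $i$, no eigenvalue of $A_i$ tends to $(1+\varepsilon)\rho$ or to $(1-\varepsilon)\rho$.*

PROOF. Put $\eta_i=\rho/\rho_i-1$. By Proposition 1, $\eta_i\to0$ and $\sum|\eta_{i+1}-\eta_i|<\infty$.

Suppose that $(1\pm\varepsilon)\rho$ is a limit, and denote the corresponding sequence $y_i$ by $y_i^\pm$. The monotonicity in Proposition 1 gives $\mu_i\ge(1+\varepsilon)\rho$ for the upper sign and $\mu_i\le(1-\varepsilon)\rho$ for the lower. So (12) implies, for large $i$,

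$$y^\pm_{i+1}\ge\Big(1\pm\frac{1\pm\varepsilon}{\varepsilon}\,\eta_i\Big)\big(1-O(s_i^2)\big)\,y_i^\pm. \tag{17}$$

We show that this contradicts $y_i^\pm\to0$. There are three cases.

(a) *Both endpoints are limits.* Let $L_i^\pm=\frac{\varepsilon}{1\pm\varepsilon}\log y_i^\pm\le0$. By (17) there is a constant $C$ such that, for large $i$,

$$L^\pm_{i+1}-L^\pm_i\ge\pm\eta_i-C(\eta_i^2+s_i^2). \tag{18}$$

For a large index $j$ put $S_k=\sum_{i=j}^{k-1}\eta_i$ and $T_k=\sum_{i=j}^{k-1}\eta_i^2$. Summing (18) with each sign gives $|S_k|\le C_j+CT_k$, where $C_j$ does not depend on $k$. Summation by parts then gives

$$T_k=\eta_{k-1}S_k-\sum_{i=j+1}^{k-1}(\eta_i-\eta_{i-1})S_i\le\omega_j\,(C_j+CT_k),$$

where $\omega_j=\sup_{i\ge j}|\eta_i|+\sum_{i>j}|\eta_i-\eta_{i-1}|$ tends to zero. Choosing $j$ with $C\omega_j\le\frac12$ shows that $\sum\eta_i^2<\infty$. Adding the two inequalities (18), we find that $L_i^++L_i^-$ is bounded below. This is a contradiction.

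(b) *Only the upper endpoint is a limit.* Let $\Pi_i$ correspond to it and put $r_i=(I-\Pi_i)P_{i-1}z_i$. The decomposition

$$z_i=(z_i'z_{i-1})z_{i-1}+\Pi_iz_i+r_i \tag{19}$$

has its terms in mutually orthogonal invariant subspaces of $A_i$, and $s_i^2=(y_i^+)^2+\|r_i\|^2$.

By Theorem 1 there is a $\sigma<1$ such that, for large $i$, the norm of $R_i-I$ on the null space of $\Pi_i$ is at most $\sigma\varepsilon$. Lemma 3(b) gives $b_i=\rho_i(R_i-I)z_i+O(s_i^2)$. With (16) this yields

$$(I-\Pi_{i+1})b_i=\rho_i(R_i-I)r_i+O(s_i^2).$$

By (8), $\|r_{i+1}\|\le\sigma\|r_i\|+O(s_i^2)$. Squaring and summing over $i\ge k$,

$$\sum_{i\ge k}\|r_i\|^2=O\Big(s_k^2+\sum_{i\ge k}s_i^3\Big). \tag{20}$$

We claim that $\eta_k\ge-O(s_k^2)$. Under initial scaling or no scaling, $\eta_k=0$. Under full scaling $\rho_{i+1}\ge h_i$, and (19) gives constants $c,C>0$ with

$$\frac1{\rho_{i+1}}-\frac1{\rho_i}\le z_i'\big(A_i^{-1}-\rho_i^{-1}I\big)z_i\le-c\,s_i^2+C\|r_i\|^2. \tag{21}$$

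Sum (21) over $i\ge k$ and use (20). Since $s_i\to0$, the negative terms absorb the cubic ones for large $k$. Hence $1/\rho-1/\rho_k\le O(s_k^2)$, which is the claim.

Now (17) gives $y^+_{i+1}\ge(1-O(s_i^2))y_i^+$. As $\sum s_i^2<\infty$, the sequence $y_i^+$ stays away from zero. This is a contradiction.

(c) *Only the lower endpoint is a limit.* With $\Pi_i$ now corresponding to that endpoint, (20) holds as before. Under full scaling we replace (21) by

$$\rho_{i+1}-\rho_i\le z_i'(A_i-\rho_iI)z_i\le-c\,s_i^2+C\|r_i\|^2 ,$$

which uses $\rho_{i+1}\le a_i$. Summation gives $\eta_k\le O(s_k^2)$, a bound that is trivial under the other policies. Then (17) keeps $y_i^-$ away from zero, again a contradiction. ∎

**THEOREM 2.** *In a regular run with $|\varepsilon_i|=\varepsilon\in(0,1)$ for all $i$, the matrices $D_i$ and $P_i$ converge at a geometric rate. The limit $R_\infty=H^{1/2}D_\infty H^{1/2}$ has the eigenvalue $1$ and satisfies*

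$$\|R_\infty-I\|<\varepsilon .$$

*Moreover, $D_\infty\ne H^{-1}$ unless $D_i=H^{-1}$ for some $i\ge1$.*

PROOF. By Theorem 1 and Lemma 5, $\lim\Delta_i<\varepsilon$. Since $\gamma_i\to1$, Lemma 3(d) shows that $s_i$ tends to zero geometrically. Convergence follows from Lemma 3(c) and $\|P_i-P_{i-1}\|=s_i$. The eigenvalue $1$ is inherited from the $R_i$.

Lemma 3(c) also gives $\Delta_{i+1}\ge(1-O(s_i))\Delta_i$. Since $\sum s_i<\infty$, the limit of $\Delta_i$ is positive if no $\Delta_i$ vanishes. ∎

Combining Theorem 2 with Proposition 2(b) answers the question of §1.

**COROLLARY 1.** *Let Algorithm 1 be analytic, under any of the three scaling policies, with $|\varepsilon_i|=\varepsilon\in(0,1)$. Let $R_0$ have distinct eigenvalues. Then for almost every $x_0$ the matrices $D_i$ converge to a limit satisfying (2), and*

$$0<\lim_{i\to\infty}\left[\frac{\kappa(R_i)-1}{\kappa(R_i)+1}\right]^2<\varepsilon^2 .$$

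The next theorem shows that no choice of parameters gives a smaller bound in general.

**THEOREM 3.** *Let $|\varepsilon_i|=\varepsilon\in(0,1)$. Let $R^*$ be symmetric, with $\|R^*-I\|<\varepsilon$ and $R^*z^*=z^*$ for a unit vector $z^*$. For each $\beta>0$, every run with $(R_0,z_0)$ sufficiently close to $(R^*,z^*)$ satisfies $\|R_i-R^*\|\le\beta$ for all $i\ge1$. Consequently, for $n\ge3$ the bound $\varepsilon^2$ in Corollary 1 cannot be reduced for any of the algorithms considered there.*

PROOF. Reducing $\beta$ if necessary, choose $\sigma\in(0,1)$ with $\|R^*-I\|+\beta\le\sigma^2\varepsilon$. As $(R_0,z_0)\to(R^*,z^*)$, we have $b_0\to0$ and $a_0,h_0,\rho_1\to1$. By (8) and (9), $s_1\to0$ and $R_1\to R^*$.

Suppose that $\|R_i-R^*\|\le\beta$ and $s_i\le s_1$. If $s_1$ is small enough, Lemma 3 gives

$$\gamma_i\le1/\sigma,\qquad s_{i+1}\le\sigma s_i,\qquad\|R_{i+1}-R_i\|\le Cs_i ,$$

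with $C$ depending only on $\varepsilon$. The first assertion follows by induction once $\|R_1-R^*\|+Cs_1/(1-\sigma)\le\beta$.

For the second, take $R_0=R^*$ with distinct eigenvalues, one of them $1$ and the extreme ones close to $1\pm\varepsilon$. The first assertion then applies to an open set of starting points. ∎

## 5. The Limit for the BFGS Formula

In this section $\theta_i=1$ and there is no scaling. Initial scaling is covered by replacing $R_0$ with $\gamma_0R_0$, which gives the same $x_1$ and $D_1$. The error is a signed constant, $\varepsilon_i=\varepsilon$ with $0<|\varepsilon|<1$.

Equation (7) now reduces to the familiar projection form, which goes back to Broyden [2]:

$$R_{i+1}-I=P_i(R_i-I)P_i. \tag{22}$$

We show that the whole run has the same form once $\lambda-1$ is replaced by

$$\psi(\lambda)=\frac{\lambda-1}{(\lambda-1+\varepsilon)^2}.$$

**THEOREM 4.** *In the setting of this section, suppose that no eigenvector of $R_0$ is orthogonal to $e_0$, and that $1-\varepsilon$ is not an eigenvalue of $R_0$. Put*

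$$w=\big(R_0-(1-\varepsilon)I\big)^{-1}z_0,\qquad P=I-\frac{ww'}{w'w},\qquad Y=P\,\psi(R_0)\,P .$$

*Then $P_i\to P$ and $\psi(R_\infty)=Y$. Explicitly,*

$$R_\infty=I+4\varepsilon^2\,Y\Big[I+(I-4\varepsilon Y)^{1/2}\Big]^{-2}. \tag{23}$$

PROOF. Let $B_i=R_i-(1-\varepsilon)I$. By (22), $B_{i+1}=P_iB_iP_i+\varepsilon z_iz_i'$. Since $\rho_{i+1}=\tau_i=1$, equation (8) gives

$$P_iB_i=P_iB_iP_i+b_iz_i'=B_{i+1}-\nu_iz_{i+1}z_i' .$$

Hence $P_{i+1}B_{i+1}=P_{i+1}P_iB_i$. By induction,

$$P_iP_{i-1}\cdots P_0=P_iB_iB_0^{-1}. \tag{24}$$

Insert (24) in the iterated form of (22), and also apply (24) to $z_0$. We obtain

$$R_{i+1}-I=P_iB_i\,\psi(R_0)\,B_iP_i,\qquad P_iB_iw=0. \tag{25}$$

The run is regular by Proposition 2(a). By Theorem 2, the limits $P_\infty$ and $B_\infty$ exist and $B_\infty$ is nonsingular. They commute, because $P_i$ commutes with $R_{i+1}$. In the limit, the second equation of (25) gives $P_\infty w=0$, so $P_\infty=P$. The first, multiplied on both sides by $B_\infty^{-1}$, gives $\psi(R_\infty)=Y$.

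Finally, if $|t|<|\varepsilon|$ and $y=\psi(1+t)$, then $(1-4\varepsilon y)^{1/2}=(\varepsilon-t)/(\varepsilon+t)$. Therefore $t=4\varepsilon^2y\,[1+(1-4\varepsilon y)^{1/2}]^{-2}$. Applying this to the eigenvalues of $R_\infty-I$ proves (23). ∎

The theorem gives an interlocking property for the entire run. Define the *reflection* of $\lambda$ to be $1+\varepsilon^2/(\lambda-1)$ if $|\lambda-1|>|\varepsilon|$, and $\lambda$ itself otherwise.

**COROLLARY 2 (INTERLOCKING IN THE LIMIT).** *Under the hypotheses of Theorem 4, let $\lambda_1^*\le\dots\le\lambda_n^*$ be the reflections of the eigenvalues of $R_0$. Then the eigenvalues of $R_\infty$ are $1$ and numbers $m_1,\dots,m_{n-1}$ with*

$$\lambda_1^*\le m_1\le\lambda_2^*\le\dots\le m_{n-1}\le\lambda_n^* .$$

*In particular, if every eigenvalue of $R_0$ is at distance at least $d>|\varepsilon|$ from unity, then $\|R_\infty-I\|\le\varepsilon^2/d$.*

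PROOF. We have $\psi(1+t)=\psi(1+\varepsilon^2/t)$, so the eigenvalues of $\psi(R_0)$ are the $\psi(\lambda_j^*)$. They are interlaced by the eigenvalues of $Y$ on $w^\perp$, which are the $\psi(m_j)$. The result follows because $\psi$ is strictly increasing on the interval $|\lambda-1|\le|\varepsilon|$ with its endpoint $1-\varepsilon$ removed. ∎

## 6. Implications for Scaling

Newton's method with relative step error $\varepsilon$ reduces $F-F(x^*)$ by exactly the factor $\varepsilon^2$ at each step. Under the hypotheses of Corollary 1, the rate (1) eventually falls below this factor whichever of the three scaling policies is used. The advantage of scaling established in [11] therefore concerns the intermediate steps.

EXAMPLE 1. In Example 2 of [11], $H=\operatorname{diag}(40,38,36,34,32,30)$ and $D_0=I$. Without scaling, the first update raises the condition number from $4/3$ to at least $38$. Suppose that no coordinate of $x_0$ is zero.

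With the 0.1 per cent error that makes DFP inferior to steepest descent in that experiment, Theorem 2 shows that DFP nevertheless reaches $\kappa(R_\infty)<1.001/0.999$. For BFGS with a constant 10 per cent error, Corollary 2 places the five nonunit eigenvalues of $R_\infty$ in $[1+1/3900,\;1+1/2900]$. The large eigenvalues that cause the initial deterioration thus lead to a particularly accurate limit.

EXAMPLE 2. Under full scaling, the error itself can be the reason for the improvement. Let $R_0=\operatorname{diag}(1,\Lambda)$ with $\Lambda>1$, and take $\theta_i=1$, $\gamma_i=p_i'q_i/q_i'D_iq_i$ and $z_0=(\cos\varphi,\sin\varphi)'$ with $0<\varphi<\pi/4$.

With exact line searches, $z_1$ is orthogonal to $z_0$, so $A_2=A_1$, and the run stops at $x_2=x^*$. By (7),

$$\kappa(R_2)=\frac{\sin^2\varphi+\Lambda\cos^2\varphi}{\cos^2\varphi+\Lambda\sin^2\varphi},$$

which is close to $\Lambda$ for small $\varphi$. With any fixed error $\varepsilon\in(0,1)$, however small, $\kappa(R_\infty)<(1+\varepsilon)/(1-\varepsilon)$ for almost every start.

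EXAMPLE 3. To illustrate Theorem 4, let $R_0=\operatorname{diag}(1,3)$, $e_0=(3,1)'$ and $\varepsilon=1/2$. By (7) and (8), the nonzero eigenvalue of $R_i-I$ for $i=0,\dots,5$ is

$$2,\quad1,\quad\frac15,\quad\frac5{41},\quad\frac{41}{349},\quad\frac{349}{2977}\approx0.117232 .$$

Here $w$ is parallel to $(5,1)'$, and the nonzero eigenvalue of $Y$ is $4/13$. Formula (23) gives the limit $(9-\sqrt{65})/8\approx0.117218$.

## 7. Conclusion

For quadratic functions and a fixed percentage error in the line search, the sharp bound on the limit of the Oren–Luenberger criterion over regular runs depends on the error and not on the initial conditioning. In such runs the inverse Hessian approximations converge, and their limit is accurate in every direction to within that error. For the BFGS formula with at most initial scaling and a constant signed error, Theorem 4 gives the limit explicitly.

We have not treated nonquadratic objectives, or full scaling with errors that come arbitrarily close to zero. Nor have we bounded the number of steps needed to approach the limit.
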